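\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\pE}{\widetilde{\mathcal E}}
\newcommand{\pn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\PO}{\mathcal P_{\mathcal O}}
\newcommand{\POc}{\mathcal P_{\mathcal O^\bot}}
\newcommand{\PT}{\mathcal P_{\mathcal T}}
\newcommand{\PTc}{\mathcal P_{\mathcal T^\bot}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Robust Matrix Completion with Deterministic Sampling at Any Error Rate below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an $n\times n$ matrix of rank $r$ and incoherence $\nu$ from a fixed set of entries, each corrupted with probability $\rho$. Wang (2024) stated that nuclear norm plus $l_1$ minimization is exact when $\rho$ is small, the error signs are random, the matrix is jointly incoherent, and the pattern has relative condition number $\gamma>3/4$ and a restricted approximate $\infty$-isometry property. We show by an example that these hypotheses do not suffice for that program. We then prove exact recovery by other convex programs for all $\gamma>1/2$ and $\rho<1/2$, with adversarial error values and without the isometry property. If $\nu r=O(\sqrt n)$, one semidefinite program of polynomial size succeeds, and joint incoherence is not needed. If the entries are $O(n^{-1/2})$ times the least nonzero singular value, a geometrically convergent sequence of convex programs succeeds up to $\nu r=O(n/\log n)$. Here the implied constants are small and depend only on $\gamma$ and $\rho$. Both thresholds $1/2$ and the order $n/\log n$ are optimal. Improving the exponent in $\sqrt n$ efficiently would find planted bicliques below the conjectured limit.
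\end{abstract}

\begin{IEEEkeywords}
Robust matrix completion, deterministic sampling, relative condition number, semidefinite programming, identifiability.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{ata} matrices are often only partly observed, and Matrix Completion (MC) asks when the missing part can be inferred. Cand\`es, Recht and Tao \cite{CR,CT} showed that nuclear norm minimization does this for incoherent low-rank matrices under uniformly random sampling. Chen \cite{Chen} removed the joint incoherence assumption from this theory. Recent preprints of Yan \textit{et al.} \cite{Yan} and Hariri \cite{Hariri} reach the optimal order of samples.

In many sensing systems, however, the mask is fixed by the hardware. For such masks, Pimentel-Alarc\'on \textit{et al.} \cite{PBN} gave combinatorial conditions for completing generic matrices. Bhojanapalli and Jain \cite{BJ} and Lee \textit{et al.} \cite{Lee} used spectral properties of the sampling graph, and Cosse and Demanet \cite{CD} solved the rank-one case by a moment relaxation. Liu \textit{et al.} \cite{Liu} worked with \textit{isomerism} and the \textit{relative condition number} $\gamma$, which measure how much of the singular subspaces each row and column of the mask retains. They stated that nuclear norm minimization is exact for $\gamma>3/4$, and gave local guarantees for nonconvex programs for $\gamma>1/2$.

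The observed entries may also contain gross errors. Under random sampling, a constant fraction of randomly placed errors can be corrected exactly \cite{CLMW,Li}. Less is known about Robust MC with Deterministic Sampling (RMCDS). The guarantees of \cite{Klopp} are approximate, and the identifiability conditions of \cite{AAW} come without an efficient decoder. Chen \textit{et al.} \cite{CJSC} proved exact recovery under joint incoherence when each row and column misses $O(n/(\nu r\log^4n))$ entries. The work closest to ours is that of Wang \cite{Wang}. Its main theorem asserts that nuclear norm plus $l_1$ minimization corrects a small rate of randomly signed errors if $\gamma>3/4$, a strengthened joint incoherence condition holds, and the mask has the \textit{Restricted Approximate $\infty$-Isometry Property} (RAIIP).

This paper shows that the theorem of \cite{Wang} is false as stated, and replaces it with a guarantee for different convex programs. We remove RAIIP, lower the threshold on $\gamma$ to $1/2$, and allow any error rate below $1/2$ with arbitrary error values. For $\nu r$ up to order $\sqrt n$, nothing is needed beyond standard incoherence. For $\nu r$ up to order $n/\log n$, we assume in addition that the entries are small relative to the least nonzero singular value.

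Section \ref{sec:not} fixes the notation and Section \ref{sec:form} the model. Section \ref{sec:main} gives the counterexample, the programs and the main theorem, and reduces the theorem to three lemmas. The remaining proofs are in Section \ref{sec:proofs}, and Section \ref{sec:concl} concludes.

\section{Notations}\label{sec:not}
We follow the conventions of \cite{Wang}. Matrices and vectors are real and bold, index sets are sans-serif, and linear spaces are calligraphic. For $\mathsf O\subseteq[n]\times[n]$, the space of matrices supported on $\mathsf O$ is $\mathcal O$, and $\PO$ is the orthogonal projector onto it. We write $\mathsf W\sim Ber(\rho)$ if $\mathsf W$ contains each position independently with probability $\rho$. The standard basis vectors and matrices are $\m e_i$ and $\m E_{ij}$, and $\m 1$ is the all-ones vector.

The transpose of $\m X$ is $\m X^*$. The entrywise product and absolute value are $\m X\circ\m X'$ and $|\m X|$. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The semidefinite order is $\preceq$. Throughout, $n\ge2$ and logarithms are natural.

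\section{Problem Formulation}\label{sec:form}
Fix $\m L_0\in\mathbb R^{n\times n}$ and $\mathsf O\subseteq[n]\times[n]$. We wish to recover $\m L_0$ from $\PO[\m Y]$, where
\[
\m Y=\m L_0+\m S_0+\m\Delta,\qquad \|\PO[\m\Delta]\|_F\le\epsilon .
\]
Here $\m S_0$ holds the gross errors and $\m\Delta$ is arbitrary dense noise. Exact recovery concerns $\epsilon=0$, in which case $\m L_0$ also determines $\PO[\m S_0]$. The following premises are in force unless stated otherwise.

\textbf{Tangent space at $\m L_0$:} Let $\m L_0=\m U\m\Pi\m V^*$ be a compact singular value decomposition, with rank $r\ge1$ and least nonzero singular value $\sigma_r$. Put $\m P_0=\m U\m U^*$ and $\m Q_0=\m V\m V^*$. The tangent space $\mathcal T$ is defined by $\PTc[\m X]=(\m I-\m P_0)\m X(\m I-\m Q_0)$.

\textbf{Incoherence of $\m L_0$:} All diagonal entries of $\m P_0$ and $\m Q_0$ are at most $\ell\triangleq\nu r/n$.

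\textbf{Generation mechanism of $\m S_0$:} The matrix $\m S_0$ vanishes outside $\mathsf W\sim Ber(\rho)$, where $\rho<1/2$. Its values on $\mathsf W$ may be chosen after seeing $\mathsf W$. They may also be zero, so $\rho$ need only be an upper bound on the error rate. Put $\mathsf V=\mathsf O\cap\mathsf W$ and $\mathsf N=\mathsf O\setminus\mathsf W$. Let $\m J$ and $\m Z_0$ be the indicator matrices of $\mathsf O$ and $\mathsf V$, and let $\m G_0=\m Z_0-\rho\m J$.

\textbf{Isomerism and relative well-conditionedness:} Let $\m D_j$ be the diagonal projector onto the unobserved positions of column $j$, and $\m D_i'$ the one for row $i$. For some $\gamma\in(1/2,1]$ we assume
\begin{equation}\label{eq:gamma}
\m D_j\m P_0\m D_j\preceq(1-\gamma)\m I,\qquad \m D_i'\m Q_0\m D_i'\preceq(1-\gamma)\m I\qquad(i,j\in[n]).
\end{equation}
In the language of \cite{Liu,Wang}, this says that $\m L_0$ is $\mathsf O/\mathsf O^T$-isomeric and $\gamma_{\mathsf O,\mathsf O^T}(\m L_0)\ge\gamma$. Indeed, isomerism means that all the matrices $\m U^*(\m I-\m D_j)\m U$ and $\m V^*(\m I-\m D_i')\m V$ are invertible, and the relative condition number is then their least eigenvalue. We write
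\[
\alpha\triangleq\gamma-\tfrac12,\qquad \beta\triangleq(1-2\rho)\alpha .
\]

\section{Exact Identifiability Theories}\label{sec:main}
\subsection{Insufficiency of the Restricted Approximate $\infty$-Isometry Property}
The program studied in \cite{Wang} is
\begin{equation}\label{eq:nn}
\min_{\m L,\m S}\ \|\m L\|_*+\lambda\|\m S\|_1\quad\text{s.t.}\quad\PO[\m L+\m S]=\PO[\m Y].
\end{equation}
Theorem 4.1 there asserts that $(\m L_0,\PO[\m S_0])$ is its unique solution with high probability for $\lambda=1/\sqrt{n\log n}$. It assumes $\epsilon=0$, random error signs, $\gamma>3/4$, a small $\rho<1-C\nu r\log^2(n)/n$, and
\begin{equation}\label{eq:wang}
\|\m U\m V^*\|_\infty\le\frac{\sqrt{\nu r}}{n\sqrt{\log n}},\qquad
\sup_{\m 0\ne\m X\in\mathcal T}\frac{\|\PT\POc[\m X]\|_\infty}{\|\m X\|_\infty}<1 .
\end{equation}
The second inequality is RAIIP.

\begin{proposition}\label{prop:counter}
For every multiple $n$ of $2^{15}$ there are $\m L_0$ of rank $4096$ and $\mathsf O$ that satisfy the incoherence premise, \eqref{eq:gamma} and \eqref{eq:wang} with $\nu=\log n$ and $\gamma=7/8$, but for which $(\m L_0,\PO[\m S_0])$ does not solve \eqref{eq:nn} with $\m Y=\m L_0+\m S_0$, whatever $\m S_0$ and $\lambda$ are.
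\end{proposition}
\begin{proof}
See Section \ref{sec:examples}.
\end{proof}

For large $n$ this contradicts \cite[Thm 4.1]{Wang}. The proof there treats a quantity of order $\sqrt{\nu r/\log n}$ as small, whereas $\sqrt r=\|\m U\m V^*\|_F\le n\|\m U\m V^*\|_\infty$ and \eqref{eq:wang} force $\nu\ge\log n$. The same example contradicts the noiseless statement \cite[Thm 4.2]{Liu}. We use neither statement.

\subsection{Balanced Supports and the Convex Programs}
Instead of minimizing a norm, we search for a matrix, its singular subspaces and an error support that share the properties of the true ones. The property required of the support is the following.

\begin{definition}[Balanced support]
Let $g=7\sqrt n$ and $h=7\sqrt{\ell\log n}$. A triple $(\m P,\m Q,\m Z)$ is \emph{balanced} if $\m G=\m Z-\rho\m J$ satisfies, for all $i,j\in[n]$,
\begin{equation}\label{eq:bal}
\begin{pmatrix}g\m I&\m G\\ \m G^*&g\m I\end{pmatrix}\succeq0,\qquad
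\m P\diag(\m G\m e_j)\m P\preceq h\m I,\qquad
\m Q\diag(\m G^*\m e_i)\m Q\preceq h\m I .
\end{equation}
\end{definition}

Take as indeterminates the entries of $n\times n$ matrices $\m L,\m P,\m Q,\m Z$, with $\m P,\m Q$ symmetric and $\m Z$ supported on $\mathsf O$. Besides \eqref{eq:bal}, consider the constraints
\begin{gather}
\m P^2=\m P,\qquad \m P\m L=\m L,\qquad \m D_j\m P\m D_j\preceq\tfrac12\m I\quad(j\in[n]),\label{eq:A}\\
\m Q^2=\m Q,\qquad \m L\m Q=\m L,\qquad P_{ii}\le\ell,\quad Q_{ii}\le\ell\quad(i\in[n]),\label{eq:B}\\
\m Z\circ\m Z=\m Z,\qquad \|(\m J-\m Z)\circ(\m L-\m Y)\|_F^2\le\epsilon^2.\label{eq:C}
\end{gather}
Describing a column space by a projector variable follows \cite{BCP}. Boolean outlier variables are standard in sum-of-squares methods for robust estimation \cite{HL,KSS}. We make the system convex by the moment relaxation of \cite{Las}.

\begin{definition}[Pseudo-expectation]
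A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $8$ such that $\pE[1]=1$ and $\pE[p^2]\ge0$ whenever $\deg p\le4$. It \emph{satisfies} an equation $f=0$ if $\pE[fp]=0$ whenever $\deg f+\deg p\le8$. It satisfies a scalar or matrix inequality $\m F\succeq0$ if $\pE[\m v^*\m F\m v]\ge0$ for all polynomial vectors $\m v$ with $\deg\m F+2\deg\m v\le8$.
\end{definition}

These requirements are linear equations and linear matrix inequalities in the values of $\pE$ on monomials. Finding $\pE$ is therefore a semidefinite program of size $n^{O(1)}$. Evaluation at an actual solution of the constraints is always feasible.

\textbf{Program I:} Find any $\pE$ satisfying \eqref{eq:bal}--\eqref{eq:C}, and return $\m L_\star=\pE[\m L]$. The only parameters are $\ell$, $\rho$ and $\epsilon$.

\textbf{Program II:} The parameters are $r$, $\gamma$ and bounds $\tau\ge\|\m L_0\|_\infty$ and $0<\sigma\le\sigma_r$. Set $\m K_0=\m 0$ and $R_k=2^{-k}n\tau$. For $k=0,1,\dots$, perform two steps.
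\begin{enumerate}
\item Choose rank-$r$ orthogonal projectors with $\widehat{\m P}\m K_k=\m K_k=\m K_k\widehat{\m Q}$. Let $\m X_k$ solve
\begin{equation}\label{eq:l1}
\min_{\m X}\|\PO[\m X-\m Y]\|_1\quad\text{s.t.}\quad
\|\m X\|_\infty\le\tau,\quad \|\m X-\m K_k\|_F\le R_k,\quad
\|(\m I-\widehat{\m P})\m X(\m I-\widehat{\m Q})\|_*\le R_k^2/\sigma .
\end{equation}
\item Find any $\pE$ satisfying \eqref{eq:A} and $\|\PO[\m L-\m X_k]\|_F^2\le\alpha R_k^2/64$. Let $\m K_{k+1}$ be a matrix of rank at most $r$ nearest to $\pE[\m L]$ in Frobenius norm.
\end{enumerate}
Entrywise bounds were combined with robust losses for approximate recovery in \cite{Klopp,dOrsi}. In \eqref{eq:l1} the nuclear norm radius is quadratic in the current error, and this is what drives the error to zero.

\subsection{Main Theorem}
\begin{theorem}\label{thm:main}
There is a numerical constant $c>0$ with the following property. Assume the premises of Section \ref{sec:form} and
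\begin{equation}\label{eq:rank}
\nu r\le c\beta^2\frac{n}{\log n}.
\end{equation}
With probability at least $1-n^{-10}$ over $\mathsf W$, the following hold for all $\m S_0$ and $\m\Delta$ simultaneously.
\begin{itemize}
\item[(a)] If $\nu r/n\le c\beta/\sqrt n$, then Program I is feasible and every output obeys
\[
\|\m L_\star-\m L_0\|_F\le\epsilon\sqrt{8/\beta}.
\]
In particular, $\m L_\star=\m L_0$ when $\epsilon=0$.
\item[(b)] If $\tau/\sigma\le c\beta/\sqrt n$ and $\epsilon=0$, then every step of Program II is feasible and $\|\m K_k-\m L_0\|_F\le2^{-k}n\tau$ for all $k$.
\end{itemize}
\end{theorem}

Thus, given \eqref{eq:rank}, exact recovery holds as soon as
\begin{equation}\label{eq:flat}
\min\Big\{\frac{\nu r}{n},\ \frac{\|\m L_0\|_\infty}{\sigma_r}\Big\}\le\frac{c\beta}{\sqrt n}.
\end{equation}
Part (a) uses neither condition in \eqref{eq:wang} and places no restriction on the singular values. For large $n$ it recovers the matrix of Prop \ref{prop:counter}. If each row and column misses at most $d$ entries, then \eqref{eq:gamma} holds with $\gamma=1-d\ell$ by a trace bound. So $d=n/(4\nu r)$ is allowed, a factor $\log^4n$ more than in \cite[Thm 1]{CJSC}. Condition \eqref{eq:gamma} can also hold when the missing fraction is a constant independent of $r$.

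When the nonzero singular values are equal, $\|\m L_0\|_\infty/\sigma_r=\|\m U\m V^*\|_\infty$, and for large $n$ part (b) covers the whole range stated in \cite{Wang}. In general these two quantities differ. For $\nu r\gg\sqrt n$ and unequal singular values, the theorem therefore does not cover every instance allowed in \cite{Wang} or \cite{CJSC}.

Each hypothesis of the theorem meets an obstruction.

\begin{proposition}\label{prop:sharp}
No method guarantees exact recovery with probability $2/3$ if
\begin{itemize}
\item[(i)] $\gamma=1/2$ is allowed, even with $\nu=r=1$ and $\rho=0$; or
\item[(ii)] $\rho=1/2$ is allowed, even with $\nu=r=\gamma=1$; or
\item[(iii)] for a fixed $\rho\in(0,1/2)$, the constant in \eqref{eq:rank} is made large enough, even with $\gamma=1$ and \eqref{eq:flat} retained.
\end{itemize}
Moreover, for fixed $0<\delta<1/2$, a method that succeeds with $n^{\delta-1/2}$ on the right of \eqref{eq:flat} finds a planted biclique of side $\lceil n^{1/2-\delta}\rceil$ in a random $n\times n$ bipartite graph of edge density $\rho$.
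\end{proposition}
\begin{proof}
See Section \ref{sec:examples}.
\end{proof}
The last task is conjectured to be impossible in polynomial time. That reduction and (iii) adapt the arguments of \cite{Chen,CT}, and (i) is a variant of an example in \cite{Liu}.

\subsection{Proof Architecture of the Main Theorem}
We work on the event that the conclusions of Props \ref{prop:bal} and \ref{prop:l1} hold. It depends only on $\mathsf W$ and has probability at least $1-2n^{-11}\ge1-n^{-10}$. On this event $(\m P_0,\m Q_0,\m Z_0)$ is balanced.

For a matrix $\m X$ of polynomials of degree at most $4$, put $\pn{\m X}=(\pE\|\m X\|_F^2)^{1/2}$. The form $\pE\langle\cdot,\cdot\rangle$ is positive semidefinite. Hence the Cauchy--Schwarz and triangle inequalities hold for $\pn{\cdot}$, and $\|\pE[\m X]\|_F\le\pn{\m X}$.

The first lemma says that the error cannot concentrate on the missing entries.
\begin{lemma}\label{lem:miss}
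If $\pE$ satisfies \eqref{eq:A} and $\m H=\m L-\m L_0$, then $\alpha\pn{\m H}^2\le\pn{\PO[\m H]}^2$.
\end{lemma}

The second says that neither the true nor the candidate error support carries much more than a fraction $\rho$ of the squared error.
\begin{lemma}\label{lem:dev}
If $\pE$ satisfies \eqref{eq:bal}--\eqref{eq:B} and $\m H=\m L-\m L_0$, then both $\pE\langle\m G,\m H\circ\m H\rangle$ and $\pE\langle\m G_0,\m H\circ\m H\rangle$ are at most $(2h+6g\ell)\pn{\m H}^2$.
\end{lemma}

The third takes the place of the second when the rank is large.
\begin{lemma}\label{lem:den}
In the setting of Thm \ref{thm:main}(b), suppose $\|\m K_k-\m L_0\|_F\le R_k$. Then \eqref{eq:l1} has a solution, and every solution obeys $\|\PO[\m X_k-\m L_0]\|_F^2\le\alpha R_k^2/64$.
\end{lemma}

The lemmas are proved in Section \ref{sec:lemmas}. We now deduce the theorem from them.

\begin{proof}[Proof of Thm \ref{thm:main}]
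(a) Evaluation at $(\m L_0,\m P_0,\m Q_0,\m Z_0)$ is feasible. Let $\pE$ be any feasible point. Put $\m H=\m L-\m L_0$ and $\m F=(\m J-\m Z)\circ(\m J-\m Z_0)$, so that
\[
\m J+\m Z\circ\m Z_0=\m Z+\m Z_0+\m F=2\rho\m J+\m G+\m G_0+\m F .
\]
Take the inner product with $\m H\circ\m H$ and apply $\pE$. Since $\pE$ satisfies $\m Z\circ\m Z=\m Z$,
\[
(1-2\rho)\pn{\PO[\m H]}^2+\pn{\m Z\circ\m Z_0\circ\m H}^2=\pE\langle\m G+\m G_0,\m H\circ\m H\rangle+\pn{\m F\circ\m H}^2 .
\]
By \eqref{eq:C}, $\pn{\m F\circ(\m L-\m Y)}\le\epsilon$. Also $\m F\circ(\m Y-\m L_0)=\m F\circ\m\Delta$, and $\pn{\m F\circ\m\Delta}\le\epsilon$ because $\pE[(1-Z_{ij})^2]=1-\pE[Z_{ij}^2]\le1$. Thus $\pn{\m F\circ\m H}\le2\epsilon$, and Lemmas \ref{lem:miss} and \ref{lem:dev} give
\[
\beta\pn{\m H}^2\le(4h+12g\ell)\pn{\m H}^2+4\epsilon^2 .
\]
For small $c$ we have $4h+12g\ell\le(28\sqrt c+84c)\beta\le\beta/2$. Hence $\|\m L_\star-\m L_0\|_F^2\le\pn{\m H}^2\le8\epsilon^2/\beta$.

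(b) We have $\|\m K_0-\m L_0\|_F\le n\tau=R_0$. Suppose $\|\m K_k-\m L_0\|_F\le R_k$. By Lemma \ref{lem:den}, the first step has a solution and evaluation at $(\m L_0,\m P_0)$ is feasible for the second. Any feasible $\pE$ has $\pn{\PO[\m L-\m L_0]}\le\sqrt\alpha R_k/4$ by the triangle inequality. Lemma \ref{lem:miss} gives $\|\pE[\m L]-\m L_0\|_F\le R_k/4$. Since $\m L_0$ has rank $r$, also $\|\pE[\m L]-\m K_{k+1}\|_F\le R_k/4$. Therefore $\|\m K_{k+1}-\m L_0\|_F\le R_{k+1}$.
\end{proof}

\section{Mathematical Proofs}\label{sec:proofs}
\subsection{Preparation Theories}
We use the standard fact that the unit sphere of $\mathbb R^n$ has a $\frac14$-net of size at most $9^n$, and that $\|\m X\|\le2\max\m x^*\m X\m y$ over $\m x,\m y$ in this net.

\begin{proposition}\label{prop:bal}
Under \eqref{eq:rank}, $(\m P_0,\m Q_0,\m Z_0)$ is balanced with probability at least $1-n^{-11}$.
\end{proposition}
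\begin{proof}
The entries of $\m G_0$ are independent and centered, and each lies in an interval of length $1$. Hoeffding's inequality gives $Pr(\m x^*\m G_0\m y>t)\le e^{-2t^2}$ for unit vectors $\m x,\m y$. Thus $Pr(\|\m G_0\|>g)\le81^ne^{-49n/2}\le e^{-20n}$, which handles the first condition in \eqref{eq:bal}.

The matrix Bernstein inequality \cite[Thm 1.4]{Tropp} concerns independent centered symmetric $r\times r$ matrices of norm at most $b$ whose second moments sum to at most $v\m I$. It says that the largest eigenvalue of their sum exceeds $t$ with probability at most $r\exp(-t^2/(2v+2bt/3))$. With $\m u_i=\m U^*\m e_i$, apply it to
\[
\m U^*\diag(\m G_0\m e_j)\m U=\sum_i(\m G_0)_{ij}\m u_i\m u_i^* .
\]
We may take $b=v=\ell$, since $\|\m u_i\|_2^2\le\ell$ and $\sum_i\m u_i\m u_i^*=\m I$. For small $c$ we have $h\le1$, so the probability for $t=h$ is at most $n\exp(-3h^2/(8\ell))\le n^{-17}$. The rows are treated in the same way. The total failure probability is at most $e^{-20n}+2n^{-16}\le n^{-11}$.
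\end{proof}

The next proof uses symmetrization and contraction in the manner of Talagrand \cite{Tal}.

\begin{proposition}\label{prop:l1}
There is a numerical constant $C_1$ such that, with probability at least $1-n^{-11}$, every $\m H\in\mathbb R^{n\times n}$ obeys
\[
\langle\m G_0,|\m H|\rangle\le C_1\phi(\m H),\qquad
\phi(\m H)\triangleq\sqrt{\frac{\ell\log n}{\alpha}}\,\|\PO[\m H]\|_1+\sqrt n\,\|\PTc[\m H]\|_* .
\]
\end{proposition}
\begin{proof}
Let $\m X\in\mathcal T$ and $\m M=\POc[\m X]$. By \eqref{eq:gamma},
\[
\|\PT[\m M]\|_F^2\le\|\m P_0\m M\|_F^2+\|\m M\m Q_0\|_F^2\le(1-2\alpha)\|\m M\|_F^2 .
\]
Since $\|\m M\|_F^2=\langle\PT[\m M],\m X\rangle$, we get $\|\m M\|_F^2\le(1-2\alpha)\|\m X\|_F^2$, that is, $\|\PO[\m X]\|_F^2\ge2\alpha\|\m X\|_F^2$. In particular $\phi$ is a norm. Furthermore,
\[
|X_{ij}|\le\|\PT[\m E_{ij}]\|_F\|\m X\|_F\le\sqrt{2\ell}\,\|\m X\|_F\le\sqrt{\ell/\alpha}\,\|\PO[\m X]\|_F .
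\]
So the space $\mathcal R=\PO[\mathcal T]$ satisfies $\|\mathcal P_{\mathcal R}[\m E_{ij}]\|_F\le\sqrt{\ell/\alpha}$ for all $i,j$.

Let $\m\Xi$ have independent uniform signs on $\mathsf O$ and zeros elsewhere, independently of $\mathsf W$. Put $\m\Xi_1=\mathcal P_{\mathcal R}[\m\Xi]$ and $\m\Xi_2=\m\Xi-\m\Xi_1$. Both are supported on $\mathsf O$. As $\m\Xi_2$ is orthogonal to $\mathcal R$, it lies in $\mathcal T^\bot$. Hence
\[
|\langle\m\Xi,\m H\rangle|\le\|\m\Xi_1\|_\infty\|\PO[\m H]\|_1+\|\m\Xi_2\|\,\|\PTc[\m H]\|_* .
\]
Apply Hoeffding's inequality to $\langle\m\Xi,\mathcal P_{\mathcal R}[\m E_{ij}]\rangle$, and to $\langle\m\Xi,\mathcal P_{\mathcal R^\bot}[\m x\m y^*]\rangle$ for $\m x,\m y$ in the net. This gives
\[
Pr\big(\|\m\Xi_1\|_\infty>t\sqrt{\ell/\alpha}\big)\le2n^2e^{-t^2/2},\qquad Pr(\|\m\Xi_2\|>2t)\le81^ne^{-t^2/2}.
\]
Let $p=11\log n$. Integrating these tails shows that $\|\m\Xi_1\|_\infty$ and $\|\m\Xi_2\|$ have $L^p$ norms $O(\sqrt{\ell\log(n)/\alpha})$ and $O(\sqrt n)$. Thus $\sup_{\phi(\m H)\le1}|\langle\m\Xi,\m H\rangle|$ has $L^p$ norm at most a numerical constant $C_2$.

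We now use two facts about the $L^p$ norm of the supremum of the absolute value of a sum of independent terms \cite[Lemma 6.3 and Thm 4.12]{LT}. Replacing centering by independent random signs costs a factor of at most $2$. Removing $1$-Lipschitz maps that vanish at $0$ from the randomly signed terms costs another factor of at most $2$. The second fact is applied conditionally on $\mathsf W$ to the maps $x\mapsto(\m Z_0)_{ij}|x|$. With all suprema over $\phi(\m H)\le1$,
\[
\big\|\sup|\langle\m G_0,|\m H|\rangle|\big\|_{L^p}
\le2\big\|\sup|\langle\m\Xi,\m Z_0\circ|\m H|\rangle|\big\|_{L^p}
\le4\big\|\sup|\langle\m\Xi,\m H\rangle|\big\|_{L^p}\le4C_2 .
\]
Markov's inequality gives the claim with $C_1=4eC_2$ and failure probability $e^{-p}=n^{-11}$.
\end{proof}

The last proposition is a pseudo-expectation version of an inequality used for MC in \cite{BJ,CL}.

\begin{proposition}\label{prop:cross}
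Suppose $\pE$ satisfies \eqref{eq:bal}--\eqref{eq:B} and $(\m P_0,\m Q_0,\m Z_0)$ is balanced. Let $\m G'\in\{\m G,\m G_0\}$, $\m P'\in\{\m P,\m P_0\}$ and $\m Q'\in\{\m Q,\m Q_0\}$. For polynomial matrices $\m X,\m X'$ of degree at most $2$,
\[
\big|\pE\langle\m G',(\m P'\m X)\circ(\m X'\m Q')\rangle\big|\le\frac{g\ell}{2}\big(\pn{\m X}^2+\pn{\m X'}^2\big).
\]
\end{proposition}
\begin{proof}
Every pseudo-expectation satisfies a true constant matrix inequality. So the constraints on $\m G',\m P',\m Q'$ may be used for either choice of each.

For $k,l\in[n]$ define vectors of degree at most $3$ by $u^{kl}_i=P'_{ik}X'_{il}$ and $v^{kl}_j=X_{kj}Q'_{lj}$. Then
\[
\langle\m G',(\m P'\m X)\circ(\m X'\m Q')\rangle=\sum_{k,l}(\m u^{kl})^*\m G'\m v^{kl}.
\]
Test the first inequality of \eqref{eq:bal} on $(\m u^{kl},\pm\m v^{kl})$, which has total degree at most $7$. This yields
\[
|\pE[(\m u^{kl})^*\m G'\m v^{kl}]|\le\tfrac g2\,\pE\big[\|\m u^{kl}\|_2^2+\|\m v^{kl}\|_2^2\big].
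\]
The constraints $(\m P')^2=\m P'$ and $P'_{ii}\le\ell$ give
\[
\sum_{k,l}\pE\|\m u^{kl}\|_2^2=\sum_{i,l}\pE\big[P'_{ii}(X'_{il})^2\big]\le\ell\pn{\m X'}^2 .
\]
In the same way $\sum_{k,l}\pE\|\m v^{kl}\|_2^2\le\ell\pn{\m X}^2$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:miss}--\ref{lem:den}}\label{sec:lemmas}
If $\pE$ satisfies $\m P^2=\m P$ and $\deg\m X\le3$, then $\pn{\m X}^2=\pn{\m P\m X}^2+\pn{(\m I-\m P)\m X}^2$. So multiplication by $\m P$ or $\m I-\m P$ does not increase $\pn{\m X}$. The same holds for $\m Q$, for constant projectors, and for multiplication on the right.

\subsubsection{Proof of Lemma \ref{lem:miss}}
\begin{proof}
The idea is to pair the column space of the candidate with the row space of the true matrix. Put
\[
\m M=\POc[\m H],\qquad \m M'=\m P\m M+(\m I-\m P)\m M\m Q_0 .
\]
Then $\m M-\m M'=(\m I-\m P)\m M(\m I-\m Q_0)$. Since $\m L_0(\m I-\m Q_0)=\m 0$ and $\pE$ satisfies $\m P\m L=\m L$,
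\[
\pE\langle\m M-\m M',\m H\rangle=\pE\langle\m M,(\m I-\m P)\m L(\m I-\m Q_0)\rangle=0 .
\]
It follows that $\pn{\m M}^2=\pE\langle\m M,\m H\rangle\le\pn{\m M'}\,\pn{\m H}$.

Column $\m m_j$ of $\m M$ equals $\m D_j\m m_j$. So \eqref{eq:A} gives
\[
\pn{\m P\m M}^2=\sum_j\pE[\m m_j^*\m D_j\m P\m D_j\m m_j]\le\tfrac12\pn{\m M}^2 .
\]
Applying \eqref{eq:gamma} to the rows gives $\pn{\m M\m Q_0}^2\le(1-\gamma)\pn{\m M}^2$. The two summands of $\m M'$ are orthogonal under $\pE$, so
\[
\pn{\m M'}^2\le\pn{\m P\m M}^2+\pn{\m M\m Q_0}^2\le(1-\alpha)\pn{\m M}^2 .
\]
Hence $\pn{\m M}^2\le(1-\alpha)\pn{\m H}^2$. The claim follows from $\pn{\m H}^2=\pn{\m M}^2+\pn{\PO[\m H]}^2$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:dev}}
\begin{proof}
Under $\pE$, both $(\m L,\m P,\m Q,\m G)$ and $(\m L_0,\m P_0,\m Q_0,\m G_0)$ satisfy \eqref{eq:bal}--\eqref{eq:B}. Label the two tuples with subscripts $1$ and $2$, in either order. The sign of $\m H$ is immaterial, so take $\m H=\m L_1-\m L_2$. It suffices to bound $\pE\langle\m G_1,\m H\circ\m H\rangle$.

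Put $\m A=(\m I-\m P_1)\m H$ and $\m B=\m H(\m I-\m Q_1)$. They have degree at most $2$, and $\pn{\m A},\pn{\m B}\le\pn{\m H}$. Write $\equiv$ for equality up to multiples of the equality constraints. In the expressions
\begin{align*}
\m A-\m A\m Q_2&=(\m I-\m P_1)\m L_1(\m I-\m Q_2)-(\m I-\m P_1)\m L_2(\m I-\m Q_2),\\
\m B-\m P_2\m B&=(\m I-\m P_2)\m L_1(\m I-\m Q_1)-(\m I-\m P_2)\m L_2(\m I-\m Q_1),
\end{align*}
each term consists of such multiples, of degree at most $3$. Therefore
\[
\m A\equiv\m A\m Q_2,\qquad \m A-\m A\m Q_1=\m B-\m P_1\m B\equiv\m P_2\m B-\m P_1\m B .
\]
Square $\m H=\m P_1\m H+\m A$ entrywise and use $\m A\circ\m A=(\m A\m Q_1)\circ(\m A\m Q_1)+(\m A-\m A\m Q_1)\circ(\m A+\m A\m Q_1)$. We obtain
\begin{equation}\label{eq:key}
\begin{aligned}
\m H\circ\m H\equiv{}&(\m P_1\m H)\circ(\m P_1\m H)+(\m A\m Q_1)\circ(\m A\m Q_1)\\
&+2(\m P_1\m H)\circ(\m A\m Q_2)+(\m P_2\m B-\m P_1\m B)\circ(\m A\m Q_2+\m A\m Q_1).
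\end{aligned}
\end{equation}
The discarded multiples have degree at most $6$. They therefore vanish under $\pE$ after pairing with $\m G_1$.

Test the second inequality of \eqref{eq:bal} on the columns of $\m H$, and the third on the rows of $\m A$. The total degree is at most $7$. This shows that the first line of \eqref{eq:key} contributes at most $h\pn{\m H}^2+h\pn{\m A}^2\le2h\pn{\m H}^2$. The second line is a signed sum of six products of the form treated in Prop \ref{prop:cross}, counted with multiplicity. Each contributes at most $g\ell\pn{\m H}^2$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:den}}
\begin{proof}
Write $R=R_k$. Since $\widehat{\m P}\m K_k=\m K_k=\m K_k\widehat{\m Q}$, both $\|(\m I-\widehat{\m P})\m L_0\|_F$ and $\|\m L_0(\m I-\widehat{\m Q})\|_F$ are at most $R$. Hence $\|(\m I-\widehat{\m P})\m U\|_F\le R/\sigma$, and
\[
\|(\m I-\widehat{\m P})\m L_0(\m I-\widehat{\m Q})\|_*\le\|(\m I-\widehat{\m P})\m U\|_F\,\|\m U^*\m L_0(\m I-\widehat{\m Q})\|_F\le R^2/\sigma .
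\]
So $\m L_0$ is feasible for \eqref{eq:l1}, and a solution exists by compactness. The projectors $\widehat{\m P}$ and $\m P_0$ have equal rank, so
\[
\|\widehat{\m P}-\m P_0\|_F=\sqrt2\,\|(\m I-\widehat{\m P})\m U\|_F\le\sqrt2R/\sigma .
\]
The same bound holds for $\widehat{\m Q}-\m Q_0$.

Let $\m H=\m X_k-\m L_0$. Then $\|\m H\|_F\le2R$, $\|\m H\|_\infty\le2\tau$, and
\[
\PTc[\m H]=(\m I-\widehat{\m P})\m H(\m I-\widehat{\m Q})+(\widehat{\m P}-\m P_0)\m H(\m I-\m Q_0)+(\m I-\widehat{\m P})\m H(\widehat{\m Q}-\m Q_0).
\]
Consequently $\|\PTc[\m H]\|_*\le(2+4\sqrt2)R^2/\sigma\le8R^2/\sigma$.

Optimality gives $\|\PO[\m H-\m S_0]\|_1\le\|\PO[\m S_0]\|_1$. As $\m S_0$ vanishes on $\mathsf N$, this implies $\|\mathcal P_{\mathcal N}[\m H]\|_1\le\|\mathcal P_{\mathcal V}[\m H]\|_1$. Equivalently,
\[
(1-2\rho)\|\PO[\m H]\|_1\le2\langle\m G_0,|\m H|\rangle .
\]
Bound the right side by Prop \ref{prop:l1}. For small $c$, \eqref{eq:rank} gives $2C_1\sqrt{\ell\log(n)/\alpha}\le(1-2\rho)/2$. Hence
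\[
\|\PO[\m H]\|_1\le\frac{4C_1\sqrt n}{1-2\rho}\|\PTc[\m H]\|_*\le\frac{32C_1\sqrt n\,R^2}{(1-2\rho)\sigma}.
\]
Finally $\|\PO[\m H]\|_F^2\le2\tau\|\PO[\m H]\|_1\le64C_1c\,\alpha R^2$, which is at most $\alpha R^2/64$ for small $c$.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:counter} and \ref{prop:sharp}}\label{sec:examples}
\subsubsection{Proof of Proposition \ref{prop:counter}}
\begin{proof}
Let $\m A$ be a $16\times16$ Hadamard matrix and $n=2^{15}m$. Index the rows by $(x,s,t)$ and the columns by $(y,s',t')$, both in $[16]^3\times\{\pm1\}^3\times[m]$. Let $\m L_0$ and $\m H$ have the entries
\[
\prod_{k=1}^3A_{x_ky_k}\qquad\text{and}\qquad\prod_{k=1}^3\big(A_{x_ky_k}+s_ks'_k\big),
\]
respectively. Let $\mathsf O$ be the set where $\m H$ vanishes. Thus an entry is missing exactly when $s_ks'_k=A_{x_ky_k}$ for $k=1,2,3$.

Expand $\m H$ into eight terms. Up to reordering the indices, a term with $q$ factors from $\m A$ is the Kronecker product of $q$ copies of $\m A$ and a rank-one sign matrix. It has $16^q$ equal nonzero singular values and Frobenius norm $n$, so its nuclear norm is $4^qn$. The term with $q=3$ is $\m L_0$. Therefore
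\[
\|\m L_0-\m H\|_*\le(3\cdot16+3\cdot4+1)n=61n<64n=\|\m L_0\|_* .
\]
The pair $(\m L_0-\m H,\PO[\m S_0])$ is feasible for \eqref{eq:nn} and has a smaller objective than $(\m L_0,\PO[\m S_0])$.

It remains to check the hypotheses. Group the rows by $x$ and the columns by $y$. There are $r=4096$ groups of each kind, and $\m P_0,\m Q_0$ average within groups. So their diagonal entries equal $r/n$. Also $\m U\m V^*=64\m L_0/n$, so $\|\m U\m V^*\|_\infty=\sqrt r/n$. Both incoherence bounds thus hold with $\nu=\log n$.

Each column misses exactly $1/8$ of each row group, and each row misses exactly $1/8$ of each column group. Hence $\m U^*\m D_j\m U=\m V^*\m D_i'\m V=\m I/8$, and $\gamma=7/8$. For the same reason, if $\m M\in\mathcal O^\bot$, then the entries of $\m P_0\m M$, $\m M\m Q_0$ and $\m P_0\m M\m Q_0$ are at most $\|\m M\|_\infty/8$ in absolute value. The supremum in \eqref{eq:wang} is therefore at most $3/8$.
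\end{proof}

\subsubsection{Proof of Proposition \ref{prop:sharp}}
\begin{proof}
(i) Let $\m s$ have $n/2$ entries $1$ and $n/2$ entries $-1$, and let $\mathsf O=\{(i,j):s_i=s_j\}$. The matrices $\m 1\m 1^*$ and $\m s\m s^*$ agree on $\mathsf O$, and both have $\gamma=1/2$. In the remaining cases all entries are observed.

(ii) Flipping the signs of $\m 1\m 1^*$ or of $-\m 1\m 1^*$ on $\mathsf W\sim Ber(1/2)$ gives the same distribution.

(iii) Let $\m A$ be a Hadamard matrix of large order $r$. Put $m=\lfloor\log r/\log(1/\rho)\rfloor$, $n=rm$ and $\m L_0=\m A\otimes\m 1_m\m 1_m^*$. Then $\nu=1$, $r=O_\rho(n/\log n)$ and $\|\m L_0\|_\infty/\sigma_r=1/\sqrt{mn}=o(n^{-1/2})$.

The blocks cut the rows into $nr$ disjoint segments of length $m$. Let $\m L^{(s)}$ arise from $\m L_0$ by adding a fixed small number on segment $s$. It has the same row space as $\m L_0$, and its parameters are arbitrarily close to those of $\m L_0$. Each segment lies in $\mathsf W$ independently with probability $\rho^m\ge1/n$. So with probability at least $1-e^{-r}$ some segment does. The adversary then picks such a segment $s$ uniformly and presents $\m Y=\m L^{(s)}$. By symmetry $s$ is uniform among all segments. The same data arise from the matrix $\m L^{(s)}$ with no errors. Any method thus fails with probability at least $(1-e^{-r})/2>1/3$ on $\m L_0$ or on some $\m L^{(s)}$.

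For the last claim, let $\mathsf W$ be the edge set of the random graph, $\m L_0$ the indicator matrix of the planted $k\times k$ biclique, and $\m Y$ the indicator matrix of their union. Then $\m Y-\m L_0$ vanishes outside $\mathsf W$. Both quantities on the left of \eqref{eq:flat} equal $1/k$, and \eqref{eq:rank} holds for large $n$ when $k=\lceil n^{1/2-\delta}\rceil$. Recovering $\m L_0$ reveals the biclique.
\end{proof}

\section{Conclusions}\label{sec:concl}
Relative well-conditionedness and RAIIP do not make nuclear norm plus $l_1$ minimization exact. Convex optimization nevertheless solves RMCDS without RAIIP for all $\gamma>1/2$ and $\rho<1/2$, with arbitrary error values, under \eqref{eq:rank} and \eqref{eq:flat}. Two questions remain open. We do not know whether $\|\m U\m V^*\|_\infty$ can replace the left side of \eqref{eq:flat}, which would cover ill-conditioned matrices of high rank. Also, our guarantees concern exact solutions of semidefinite programs whose size is a high-degree polynomial, and a practical method with the same guarantees is still to be found.

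\begin{thebibliography}{99}
\bibitem{CR} E.~J. Cand\`es and B.~Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol.~9, no.~6, 2009.
\bibitem{CT} E.~J. Cand\`es and T.~Tao, ``The power of convex relaxation: Near-optimal matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.
\bibitem{Chen} Y.~Chen, ``Incoherence-optimal matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, 2015.
\bibitem{Yan} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894, 2026.
\bibitem{Hariri} E.~Hariri, ``Optimal matrix completion,'' arXiv:2611.40571, 2026.
\bibitem{PBN} D.~L. Pimentel-Alarc\'on, N.~Boston, and R.~D. Nowak, ``A characterization of deterministic sampling patterns for low-rank matrix completion,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~10, no.~4, 2016.
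\bibitem{BJ} S.~Bhojanapalli and P.~Jain, ``Universal matrix completion,'' in \emph{Proc. ICML}, 2014.
\bibitem{Lee} H.~Lee, R.~Mazumder, Q.~Song, and J.~Honorio, ``Matrix completion from general deterministic sampling patterns,'' arXiv:2306.02283, 2023.
\bibitem{CD} A.~Cosse and L.~Demanet, ``Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation,'' \emph{Found. Comput. Math.}, vol.~21, 2021.
\bibitem{Liu} G.~Liu, Q.~Liu, X.-T. Yuan, and M.~Wang, ``Matrix completion with deterministic sampling: Theories and methods,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~43, no.~2, 2021. Theorem numbers refer to arXiv:1805.02313.
\bibitem{CLMW} E.~J. Cand\`es, X.~Li, Y.~Ma, and J.~Wright, ``Robust principal component analysis?'' \emph{J. ACM}, vol.~58, no.~3, 2011.
\bibitem{Li} X.~Li, ``Compressed sensing and matrix completion with constant proportion of corruptions,'' \emph{Constr. Approx.}, vol.~37, 2013.
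\bibitem{Klopp} O.~Klopp, K.~Lounici, and A.~B. Tsybakov, ``Robust matrix completion,'' \emph{Probab. Theory Related Fields}, vol.~169, 2017.
\bibitem{AAW} M.~Ashraphijuo, V.~Aggarwal, and X.~Wang, ``On deterministic sampling patterns for robust low-rank matrix completion,'' \emph{IEEE Signal Process. Lett.}, vol.~25, no.~3, 2018.
\bibitem{CJSC} Y.~Chen, A.~Jalali, S.~Sanghavi, and C.~Caramanis, ``Low-rank matrix recovery from errors and erasures,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~7, 2013. Theorem numbers refer to arXiv:1104.0354.
\bibitem{Wang} Y.~Wang, ``Robust matrix completion with deterministic sampling via convex optimization,'' arXiv:2410.05412, 2024.
\bibitem{BCP} D.~Bertsimas, R.~Cory-Wright, and J.~Pauphilet, ``Mixed-projection conic optimization: A new paradigm for modeling rank constraints,'' \emph{Oper. Res.}, vol.~70, no.~6, 2022.
\bibitem{HL} S.~B. Hopkins and J.~Li, ``Mixture models, robustness, and sum of squares proofs,'' in \emph{Proc. STOC}, 2018.
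\bibitem{KSS} P.~K. Kothari, J.~Steinhardt, and D.~Steurer, ``Robust moment estimation and improved clustering via sum of squares,'' in \emph{Proc. STOC}, 2018.
\bibitem{Las} J.~B. Lasserre, ``Global optimization with polynomials and the problem of moments,'' \emph{SIAM J. Optim.}, vol.~11, no.~3, 2001.
\bibitem{dOrsi} T.~d'Orsi, C.-H. Liu, R.~Nasser, G.~Novikov, D.~Steurer, and S.~Tiegel, ``Consistent estimation for PCA and sparse regression with oblivious outliers,'' arXiv:2111.02966, 2021.
\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, no.~4, 2012.
\bibitem{Tal} M.~Talagrand, ``Embedding subspaces of $L_1$ into $l_1^N$,'' \emph{Proc. Amer. Math. Soc.}, vol.~108, no.~2, 1990.
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{CL} J.~Chen and X.~Li, ``Model-free nonconvex matrix completion: Local minima analysis and applications in memory-efficient kernel PCA,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019.
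\end{thebibliography}

\end{document}
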